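\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\oD}{\overline{D}}

\title{An integral method for nonlinear eigenvalue problems without gap or
rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyn's integral method computes the eigenvalues of a holomorphic matrix
function $T$ inside a contour by solving linear systems at $N$ quadrature
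nodes. Its error estimate requires rank conditions and deteriorates when an
eigenvalue approaches the contour. We keep the linear systems and replace the
rank test by a spectral factorization of the block Hankel pencil. The result is
a linear pencil whose eigenvalues and partial multiplicities in the unit disc
are exactly those of a holomorphic function $T+E$. If $T$ is holomorphic for
$|z|\le R$, then $\|E\|$ is at most $R^{-N}$ times a power of $N$, wherever the
eigenvalues lie. With random probing vectors the estimate is uniform: if $T(z)$
has order $m$, norm at most one and at most $s$ singular values below $\eta$,
then $\mathcal{O}(\eta^{-2}+\log(m/\varepsilon))$ nodes and
$\mathcal{O}(s+\log N)$ vectors give $\|E\|\le\varepsilon$ with high
probability. No bound on the resolvent or on the number of eigenvalues is
assumed. We show that neither the base $R$ nor the term $\eta^{-2}$ can be
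improved.
\end{abstract}

\section{Introduction}
Let $T$ be a holomorphic function on a domain $\Omega\subset\C$ with values in
$\C^{m,m}$. This paper is about finding all solutions of
\begin{equation}\label{nep}
T(\lambda)v=0,\qquad v\in\C^m\setminus\{0\},
\end{equation}
for which $\lambda$ lies inside a contour $\Gamma$. We take the unit circle for
$\Gamma$ and assume that $\Omega$ contains the disc $|z|<R$ for some $R>1$.
Other analytic contours reduce to this case, see Remark \ref{remalg}(c).

The method of Beyn \cite{Be}, like that of Asakura et al.\ \cite{As}, chooses a
probing matrix $\hat V\in\C^{m,l}$ and approximates the moments
\[
\frac1{2\pi i}\int_\Gamma z^pT(z)^{-1}\hat V\,dz
\]
by the trapezoid sum with $N$ nodes. Under two rank conditions, block Hankel
matrices of the exact moments yield a matrix with the same eigenvalues and
partial multiplicities as $T$ has inside $\Gamma$
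\cite[Theorems 3.3, 5.2]{Be}. For simple eigenvalues with independent
eigenvectors and large $N$, quadrature adds an error of order $e^{-cNd}$, where
$d$ is the distance from $\Gamma$ to the spectrum \cite[Corollary 4.8]{Be}.
This estimate requires $N$ to grow like $1/d$, and its constant depends on how
close the rank conditions are to failing.

Later work has clarified the role of $d$. The trapezoid sum acts as a rational
filter, which changes the weights of the poles of $T^{-1}$ but not their
positions; see \cite{SKSV} for the scalar case, Van Barel and Kravanja
\cite{VK} for Beyn's method, and \cite{AKT,Xi} for the relation to rational
interpolation. If all eigenvalues with $|z|<R$ are retained, the remaining
error in the moments of a fixed problem is $\mathcal O(R^{-N})$. To draw a
conclusion about eigenvalues from this, one needs the correct rank, a bound for
the holomorphic part of $T^{-1}$, and a lower bound for the nonzero singular
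values of the Hankel matrix. Quantities of the same kind enter the
pseudospectral inclusions of Colbrook and Townsend \cite{CT}.

Brennan, Embree and Gugercin \cite{BEG} interpret contour methods as system
realization and introduce Loewner variants. Kressner et al.\ \cite{KLRSS} prove
local linear convergence of an iterated contour method, for simple eigenvalues
with independent eigenvectors. Shao and Nakatsukasa \cite{SN} estimate the
error in the poles of a given accurate rational approximation of the probed
resolvent, and they name the removal of spurious poles as a remaining
difficulty. Finally, one can interpolate $T$ itself \cite{EK}. This gives the
exact spectrum of a nearby problem without any of the assumptions above, but it
leads to a pencil of order about $Nm$.

Our aim is to obtain a guarantee of the last kind from the probed data
$T(z_j)^{-1}\hat V$ alone, with a pencil of order $(N-1)l$. To this end we
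approximate the graph
\[
\{(x,p)\in\C^{m+l}:T(z)x=\hat Vp\}
\]
instead of the function $T(z)^{-1}\hat V$. The graph depends holomorphically on
$z$ even at eigenvalues, so that their position plays no role. This point of
view is borrowed from the normalized coprime factorizations of control theory
\cite{Vi}. Section \ref{sec2} collects the tools, and Section \ref{sec3}
describes the algorithm.

In Section \ref{sec4} we prove that the computed pencil has exactly the
spectral data of a holomorphic function $T+E$ in the closed unit disc. Thus no
eigenvalue of $T+E$ is missed and none is spurious. For a fixed problem we
obtain $\|E\|=\mathcal O(N^6R^{-N})$. Eigenvalues may be defective, share
eigenvectors, or lie on $\Gamma$.

Section \ref{sec5} contains the main result, Theorem \ref{main}. Suppose that
for $|z|<R$ the matrix $T(z)$ has norm at most one and at most $s$ singular
values below $\eta$. This is a quantitative form of the requirement that
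geometric multiplicities do not exceed $s$. For a Gaussian matrix $\hat V$ with
$l\ge C(s+\log(N/\eta))$ columns the algorithm then achieves
\begin{equation}\label{introbound}
\|E\|\le m^{C}\,(2+\eta^2N)^{C/\eta^2}\,R^{-N}
\end{equation}
with high probability, as soon as the right-hand side is at most one. Here $C$
is an absolute constant. We are not aware of an earlier estimate for a method
based on the probed resolvent that is independent of the size of the resolvent
and of the number, separation and conditioning of the eigenvalues. The section
ends with lower bounds that account for both $R^{-N}$ and $\eta^{-2}$. Inexact
solutions of the linear systems are covered throughout. The remaining steps are
analyzed in exact arithmetic, and we report no numerical experiments.

\section{Nonlinear eigenvalues and holomorphic frames}\label{sec2}
We write $D_r=\{z:|z|<r\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$
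for the spectral norm. Singular values are ordered decreasingly, and $\smin(A)$
is the $\min(p,q)$-th singular value of $A\in\C^{p,q}$. The letter $c$ denotes
positive absolute constants, and $a\lesssim b$ means $a\le cb$.

A holomorphic vector function $y$ is a root function of $T$ at $\lambda$ of
multiplicity at least $n\ge1$ if $y(\lambda)\ne0$ and $Ty$ vanishes at
$\lambda$ to order at least $n$. Its first $n$ Taylor coefficients form a
Jordan chain. See \cite[Chapter 1]{MM} for partial multiplicities and canonical
systems of chains.

\begin{definition}\label{defrep}
Two square holomorphic matrix functions $M$ and $\tilde T$ are
\emph{equivalent} on a domain $\mathcal D$ if
$E_1\diag(M,I)E_2=\diag(\tilde T,I)$ for identity matrices of suitable orders
and holomorphic, everywhere invertible $E_1,E_2$ on $\mathcal D$.

Let $M$ be a square linear pencil and $V_0$ a constant matrix. The pair
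$(M,V_0)$ has \emph{backward error at most $\varepsilon$} for $T$ on
$\mathcal D$ if there is a holomorphic $E$ with $\|E\|\le\varepsilon$ on
$\mathcal D$ such that
\begin{itemize}
\item[(i)] $M$ and $T+E$ are equivalent on $\mathcal D$;
\item[(ii)] whenever $y$ is a root function of $M$ at $\lambda\in\mathcal D$ of
multiplicity at least $n$, so is $V_0y$ for $T+E$.
\end{itemize}
\end{definition}

By (i), $M$ and $T+E$ have the same eigenvalues in $\mathcal D$. Unless both
determinants vanish identically, they also have the same partial
multiplicities, and by (ii) the matrix $V_0$ maps canonical systems of $M$ to
canonical systems of $T+E$. A single perturbation $E$ serves for the whole
spectrum in $\mathcal D$.

We shall use the spectral factorization theorem \cite{WM,CG} and its polynomial
case, the matrix Fej\'er--Riesz theorem \cite{Ro}, in the following form.

\begin{theorem}\label{specfac}
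Let $W$ be a real analytic, Hermitian positive definite matrix function on the
circle $|z|=r$. Then $W=Q^HQ$ on this circle, where $Q$ is holomorphic and
invertible in a neighborhood of $\oD_r$. If $W=Z^HZ$ with a rectangular linear
pencil $Z$, then $Q$ is a linear pencil.
\end{theorem}

Let $g$ be holomorphic near $\oD_r$ with values in $\C^{m,m+l}$. A \emph{frame}
for $g$ on $\oD_r$ is a function $\Phi$, holomorphic near $\oD_r$ with values
in $\C^{m+l,l}$, such that $g\Phi=0$ and $\Phi(z)$ has rank $l$ for all
$z\in\oD_r$. The existence of frames is classical, and we recall the
construction for later use.

\begin{lemma}\label{frame}
If $g$ has rank $m$ at some point of $\oD_r$, then it has a frame on $\oD_r$.
\end{lemma}
\begin{proof}
Permute the columns so that $g=(g_1\;\;g_2)$ with $\det g_1\not\equiv0$, and
start from
\[
\Phi=\begin{pmatrix}-\mathrm{adj}(g_1)g_2\\ \det(g_1)I_l\end{pmatrix}.
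\]
If $\Phi(\lambda)u=0$ with $\lambda\in\oD_r$ and $|u|=1$, multiply $\Phi$ from
the right by $I+((z-\lambda)^{-1}-1)uu^H$. The product is holomorphic, and the
determinant of its lower block has one zero less in $\oD_r$. Hence the process
terminates.
\end{proof}

The next lemma uses the $\bar\partial$-correction known from the corona problem
\cite{Ho}.

\begin{lemma}\label{leftinv}
Let $\Psi$ be a frame for $g$ on $\oD_r$, and let $\smin(g)\ge1/\kappa$ and
$\smin(\Psi)\ge1/\kappa$ there. Then there is a function $Y$, continuous on
$\oD_r$ and holomorphic in $D_r$, with
\[
Y\Psi=I_l,\qquad \|Y\|\le\kappa+2r\kappa^3\max_{\oD_r}\|g'\|.
\]
\end{lemma}
\begin{proof}
The smooth function $Y_0=(\Psi^H\Psi)^{-1}\Psi^H$ satisfies $Y_0\Psi=I$,
$Y_0g^H=0$ and $\Psi Y_0+g^H(gg^H)^{-1}g=I$. Applying $\bar\partial$ to the
first two identities gives $(\bar\partial Y_0)\Psi=0$ and
$(\bar\partial Y_0)g^H=-Y_0(g')^H$. With the third identity we get
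\[
\bar\partial Y_0=-fg,\qquad f=Y_0(g')^H(gg^H)^{-1},\qquad
\|f\|\le\kappa^3\|g'\|.
\]
The Cauchy transform $u(z)=\pi^{-1}\int_{D_r}f(\zeta)(z-\zeta)^{-1}dA(\zeta)$
is continuous, solves $\bar\partial u=f$ in $D_r$, and has norm at most
$2r\max\|f\|$. Take $Y=Y_0+ug$.
\end{proof}

\section{The algorithm}\label{sec3}
\subsection{Quadrature and Hankel matrices}
Let $\hat V\in\C^{m,l}$ and $N\ge2$. From now on we set
\[
g(z)=\begin{pmatrix}T(z)&-\hat V\end{pmatrix},\qquad
z_j=e^{2\pi ij/N}\quad(0\le j<N),\qquad \varrho=1+\frac2N .
\]
The data are approximate solutions $X_j$ of $T(z_j)X_j=\hat V$. We say that
they have \emph{accuracy} $\nu>0$ if
\begin{equation}\label{acc}
|g(z_j)G_ju|\le\nu|G_ju|\quad\text{for all }u\in\C^l,\qquad
G_j=\begin{pmatrix}X_j\\I_l\end{pmatrix}.
\end{equation}
Exact solutions have accuracy $\nu$ for every $\nu>0$. Condition \eqref{acc}
also holds if $\|T(z_j)X_j-\hat V\|\le\nu$, or if
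$(T(z_j)+\Delta_j)X_j=\hat V$ with $\|\Delta_j\|\le\nu$. In particular, a node
is allowed to be an eigenvalue.

The trapezoid sums for the moments are
$A_p=\frac1N\sum_jz_j^{p+1}X_j$. We form the Hankel matrices of
\cite[Section 5]{Be} with $N$ block rows and columns, and scale their rows:
\begin{equation}\label{hankel}
B_0=\big(R^{-p-1}A_{p+q}\big)_{p,q=0}^{N-1},\qquad
B_1=\big(R^{-p-1}A_{p+q+1}\big)_{p,q=0}^{N-1}.
\end{equation}
We also need
\begin{equation}\label{Ldef}
V_0=\begin{pmatrix}A_0&\cdots&A_{N-2}\end{pmatrix},\qquad
L=\begin{pmatrix}V_0&A_{N-1}\\0&I_l\end{pmatrix}\in\C^{m+l,Nl}.
\end{equation}
For $d=(d_0,\ldots,d_{N-1})\in\C^{Nl}$ the discrete Fourier transform
\begin{equation}\label{dft}
c_j=\frac1N\sum_{q=0}^{N-1}z_j^{q+1}d_q,\qquad 0\le j<N,
\end{equation}
is an invertible change of variables with $\sum_jc_j=d_{N-1}$. Let $S$ be the
matrix of the injective map $d\mapsto(G_jc_j)_{j}$. Inserting the definition of
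$A_p$ gives
\begin{equation}\label{nodal}
Ld=\sum_jG_jc_j,\qquad \big((zB_0-B_1)d\big)_p=R^{-p-1}b_p,\qquad
b_p=\sum_jz_j^p(z-z_j)X_jc_j .
\end{equation}

\subsection{Reduction to a square pencil}
With a tolerance $\mu>0$ define the rectangular pencils
\begin{equation}\label{Zdef}
B(z)=\begin{pmatrix}zB_0-B_1\\ \nu S\end{pmatrix},\qquad
Z(z)=\begin{pmatrix}B(z)\\ \mu L\end{pmatrix}.
\end{equation}
We shall see that $Ld$ is close to $\ker g(z)$ when $B(z)d$ is small, and that
all of $\ker g(z)$ is approximated in this way. It remains to select $l$ such
vectors that are holomorphic in $z$ and uniformly independent in the whole
disc. This is the purpose of the following factorization. Since $S$ is
injective, Theorem \ref{specfac} provides a linear pencil $F$ of order $Nl$
with
\begin{equation}\label{Fdef}
F(z)^HF(z)=Z(z)^HZ(z)\quad(|z|=\varrho),\qquad
\det F(z)\ne0\quad(|z|\le\varrho).
\end{equation}

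\medskip\noindent{\bf Integral algorithm with spectral factorization}

\smallskip\noindent{\bf Step 1:} Choose $\hat V$, $N$ and the parameters
$\nu,\mu>0$.

\smallskip\noindent{\bf Step 2:} Solve $T(z_j)X_j=\hat V$ with accuracy $\nu$
and form $V_0$, $L$ and $Z$.

\smallskip\noindent{\bf Step 3:} Determine the pencil $F$ in \eqref{Fdef}.

\smallskip\noindent{\bf Step 4:} Find a unitary matrix
$(W_\parallel\;\;W_\perp)$ of right singular vectors of $LF(0)^{-1}$, where
$W_\parallel$ belongs to the $l$ largest singular values.

\smallskip\noindent{\bf Step 5:} Let $M(z)$ consist of the first $(N-1)l$
columns of $W_\perp^HF(z)$. This is a square linear pencil.

\smallskip\noindent{\bf Step 6:} Return $(M,V_0)$. Each solution of
$M(\lambda)y=0$, $y\neq0$, with $|\lambda|<1+1/N$ gives the eigenpair
$(\lambda,V_0y)$.

\begin{remarks}\label{remalg}
(a) Step 4 always keeps $l$ vectors. The algorithm involves no rank decision,
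no estimate of the number of eigenvalues and no residual test. If $M$ is
regular with $k$ eigenvalues in the disc, an ordered generalized Schur form
reduces it to a linear problem of order $k$, as in \cite{Be}.

(b) The $Nl$ linear systems are those of \cite{Be}. The coefficients of $Z^HZ$
and the matrix $L^HL$ are determined by the products $X_i^HX_j$, which cost
$\mathcal O(mN^2l^2)$ operations. Steps 3--5 then concern matrices of order
$Nl$. This dense part is more expensive than Beyn's when he uses few moments.
Step 3 amounts to finding the largest solution of a matrix equation
$X+C_1^HX^{-1}C_1=C_0$, see \cite{ERR}.

(c) Let $\Gamma$ be an analytic Jordan curve which lies in $\Omega$ together
with its interior. The Riemann map $\varphi$ of $D_1$ onto the interior extends
conformally to a map $D_R\to\Omega$, where $R>1$ depends only on $\Gamma$ and
$\Omega$. All results apply to $T\circ\varphi$, that is, to the nodes
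$\varphi(z_j)$.
\end{remarks}

\section{Error analysis for a given probing matrix}\label{sec4}
\subsection{The backward error}
In this subsection we assume \eqref{acc} and the following conditions, with
numbers $\kappa\ge1$ and $1+3/N\le r\le R$.
\begin{itemize}
\item[(H1)] $T$ is holomorphic and $\|T\|\le1$ in $D_R$.
\item[(H2)] $\smin(g)\ge1/\kappa$ on $\oD_\varrho$.
\item[(H3)] There is a holomorphic $\Phi:D_r\to\C^{m+l,l}$ with $g\Phi=0$ and
$\|\Phi\|\le1$ in $D_r$, and $\smin(\Phi)\ge1/\kappa$ on $\oD_\varrho$.
\end{itemize}
Put $\varepsilon_0=\nu+r^{-N}$, and note that
\[
\varrho^N\le e^2,\qquad R^N\ge r^N\ge4,\qquad
(1-\varrho/R)^{-1}\le(1-\varrho/r)^{-1}\le N+3 .
\]

\begin{lemma}\label{cert}
For $|z|\le\varrho$ and $d\in\C^{Nl}$ we have
$|g(z)Ld|\lesssim N^{3/2}|B(z)d|$.
\end{lemma}
\begin{proof}
Fix $z$ and expand $(T(z)-T(\zeta))/(z-\zeta)=\sum_{p\ge0}T_p\zeta^p$. Cauchy's
estimate gives $\|T_p\|\le2R^{-p}/(R-\varrho)\lesssim NR^{-p-1}$. By
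\eqref{nodal},
\[
g(z)Ld=\sum_j(T(z)-T(z_j))X_jc_j+\sum_jg(z_j)G_jc_j
=\sum_{p\ge0}T_pb_p+\sum_jg(z_j)G_jc_j .
\]
The sequence $b_p$ has period $N$. Hence the first sum on the right has norm at
most
\[
\frac{cN}{1-R^{-N}}\sum_{p=0}^{N-1}R^{-p-1}|b_p|
\lesssim N^{3/2}|(zB_0-B_1)d| .
\]
By \eqref{acc}, the second sum has norm at most $\sqrt N\,\nu|Sd|$.
\end{proof}

\begin{lemma}\label{approx}
There is a matrix polynomial $H$ with values in $\C^{Nl,l}$ such that
\[
\|BH\|+\|LH-\Phi\|\lesssim N\kappa\varepsilon_0\quad\text{on }\oD_\varrho .
\]
\end{lemma}
\begin{proof}
By \eqref{acc} and (H2), each unit vector of $\ran G_j$ lies within $\kappa\nu$
of $\ker g(z_j)$. Both spaces have dimension $l$, so the same holds with their
roles exchanged. Projecting the columns of $\Phi(z_j)$ orthogonally onto
$\ran G_j$, we find $H_j\in\C^{l,l}$ with
\[
\|G_jH_j\|\le1,\qquad\|G_jH_j-\Phi(z_j)\|\le\kappa\nu .
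\]
The Lagrange polynomials
\[
\ell_j(z)=\frac{z_j(z^N-1)}{N(z-z_j)}=\frac1N\sum_{q=0}^{N-1}(z/z_j)^q
\]
satisfy $\sum_j|\ell_j(z)|^2=\frac1N\sum_{q<N}|z|^{2q}\le e^4$ on
$\oD_\varrho$. Let $H(z)u$ be the vector $d$ that corresponds to
$c_j=\ell_j(z)H_ju$ under \eqref{dft}. Then $\|SH\|\le e^2$.

Write $\Phi=\sum_n\Phi_nz^n$, where $\|\Phi_n\|\le r^{-n}$. The interpolant of
$z^n$ at the nodes is $z^{n\bmod N}$. Therefore
\[
\|LH-\Phi\|\le\kappa\nu\sum_j|\ell_j|+\Big\|\sum_j\ell_j\Phi(z_j)-\Phi\Big\|
\le e^2\sqrt N\kappa\nu+2\sum_{n\ge N}(\varrho/r)^n
\lesssim N\kappa\varepsilon_0 .
\]
Finally, for $d=H(z)u$ and $0\le p<N$,
\[
b_p=\frac{z^N-1}N\sum_jz_j^{p+1}X_jH_ju,\qquad
\frac1N\sum_jz_j^{p+1}\Phi(z_j)=\sum_{n\ge1}\Phi_{nN-p-1}.
\]
The last sum has norm at most $\frac43r^{p+1-N}$, and $X_jH_j$ differs from the
upper block of $\Phi(z_j)$ by at most $\kappa\nu$. Since $r\le R$, it follows
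that $R^{-p-1}|b_p|\lesssim(r^{-N}+\kappa\nu)|u|$. Summing the squares over $p$
gives the bound for $BH$.
\end{proof}

\begin{theorem}\label{det}
There is an absolute constant $C_0$ with the following property. Assume
\eqref{acc}, (H1)--(H3) and
\begin{equation}\label{window}
C_0N^2\kappa^2(\nu+r^{-N})\le\mu\le\frac1{C_0N^5\kappa^7}.
\end{equation}
Then the output $(M,V_0)$ of the algorithm has backward error at most
$C_0N^3\kappa^3\mu$ for $T$ on $D_{1+1/N}$.
\end{theorem}
\begin{proof}
Let $t=N^4\kappa^7\mu+N\kappa^2\varepsilon_0/\mu$. By \eqref{window} we have
$\varepsilon_0\le\mu\le1$ and $Nt\le2/C_0$, so $Nt$ is as small as we wish. In
the first two steps all estimates hold on $\oD_\varrho$ unless stated
otherwise.

\smallskip\noindent\emph{1. Comparison with an exact frame.}
Factor $\Phi^H\Phi=Q^HQ$ on $|z|=\varrho$ by Theorem \ref{specfac}. The maximum
principle gives $\|Q\|\le1$ and $\|Q^{-1}\|\le\kappa$. The frame
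$\Psi=\Phi Q^{-1}$ has orthonormal columns for $|z|=\varrho$, and it satisfies
$\|\Psi\|\le1$ and $\smin(\Psi)\ge1/\kappa$. Since
$\|g'\|\le(R-\varrho)^{-1}\le N$, Lemma \ref{leftinv} provides a holomorphic
left inverse $Y$ of $\Psi$ with $\|Y\|\lesssim N\kappa^3$. Define
\[
\Xi=\mu LF^{-1},\qquad J=Y\Xi .
\]
By \eqref{Fdef} and the maximum principle, $\|ZF^{-1}\|\le1$. Hence
$\|\Xi\|\le1$ and $\|BF^{-1}\|\le1$, and Lemma \ref{cert} gives
\begin{equation}\label{gXi}
\|g\Xi\|\lesssim N^{3/2}\mu .
\end{equation}
The matrix $I-\Psi Y$ vanishes on $\ran\Psi=\ker g$. Thus
\begin{equation}\label{XiJ}
\|\Xi-\Psi J\|=\|(I-\Psi Y)g^H(gg^H)^{-1}g\Xi\|\lesssim N^{5/2}\kappa^4\mu .
\end{equation}
On $|z|=\varrho$ we have $\|J\|=\|\Psi J\|$. So \eqref{XiJ} and the maximum
principle show that
\begin{equation}\label{Jup}
\|J\|\le1+ct .
\end{equation}

\smallskip\noindent\emph{2. The bound \eqref{Jup} is almost attained at the
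origin.} Let $K=\mu^{-1}FHQ^{-1}$ with $H$ from Lemma \ref{approx}. On
$|z|=\varrho$,
\[
\|K\|=\mu^{-1}\|ZHQ^{-1}\|\le\mu^{-1}\|BHQ^{-1}\|+\|(LH-\Phi)Q^{-1}\|+\|\Psi\|
\le1+ct,
\]
and hence $\|K(0)\|\le1+ct$. Moreover,
\[
\|JK-I\|=\|Y(LH-\Phi)Q^{-1}\|\lesssim N^2\kappa^5\varepsilon_0\le t .
\]
It follows that $\sigma_l(J(0))\ge1-ct$. Since $\Psi J$ has rank at most $l$,
\eqref{XiJ} and the choice of $W_\perp$ give
\[
\|\Xi(0)W_\perp\|=\sigma_{l+1}(\Xi(0))\lesssim N^{5/2}\kappa^4\mu .
\]
Multiplying by $Y(0)$ we get $\|J(0)W_\perp\|\lesssim t$. Consequently
\begin{equation}\label{Jlow}
\smin(J(0)W_\parallel)\ge1-ct .
\end{equation}

\smallskip\noindent\emph{3. Invertibility in the disc.}
Let $U$ be the unitary polar factor of $J(0)W_\parallel$, and use the same $c$
in \eqref{Jup} and \eqref{Jlow}. For each unit vector $u$ the function
\[
h(z)=1+ct-\re\big(u^HU^HJ(z)W_\parallel u\big)
\]
is harmonic and nonnegative in $D_\varrho$, with $h(0)\le2ct$. For
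$|z|\le1+1/N$, Harnack's inequality gives $h(z)\le4Nh(0)\le1/2$ if $C_0$ is
large. Therefore
\[
\|(JW_\parallel)^{-1}\|\le2\quad\text{on }D_{1+1/N}.
\]
The rest of the proof takes place on this disc.

\smallskip\noindent\emph{4. The perturbation.} Define
\[
\tilde\Phi=\begin{pmatrix}\tilde X\\ \tilde P\end{pmatrix}=\Xi W_\parallel,
\qquad\tilde Y=(JW_\parallel)^{-1}Y,\qquad
\tilde g=g-g\tilde\Phi\tilde Y,
\]
and let $T+E$ consist of the first $m$ columns of $\tilde g$. Then
$\tilde Y\tilde\Phi=I$ and $\tilde g\tilde\Phi=0$. By \eqref{gXi},
\[
\|E\|\le\|\tilde g-g\|\lesssim N^{5/2}\kappa^3\mu .
\]
This is the asserted bound. It also shows that $\|\tilde g-g\|<1/\kappa$. So
$\tilde g$ has rank $m$ and $\ker\tilde g=\ran\tilde\Phi$ at every point.

\smallskip\noindent\emph{5. Equivalence and root functions.} In the identity
\[
\begin{pmatrix}\tilde g\\ \tilde Y\end{pmatrix}
\begin{pmatrix}I_m&\tilde X\\0&\tilde P\end{pmatrix}
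=\begin{pmatrix}T+E&0\\ *&I_l\end{pmatrix}
\]
the first factor is invertible, because $\tilde Y$ is injective on
$\ker\tilde g$. Hence $T+E$ is equivalent to $\tilde P$. Next, the rows of
$W_\perp^HF$ together with the last $l$ rows of $L$ form the first factor in
\[
\begin{pmatrix}M&*\\0&I_l\end{pmatrix}F^{-1}
\begin{pmatrix}W_\perp&W_\parallel\end{pmatrix}
=\begin{pmatrix}I&0\\ *&\mu^{-1}\tilde P\end{pmatrix}.
\]
Hence $M$ is equivalent to $\tilde P$ as well. This proves (i) of Definition
\ref{defrep}.

Let $y$ be a root function of $M$ at $\lambda$. Put $d=(y,0)$ and
$u=W_\parallel^HFd$. Then $Fd=W_\parallel u+W_\perp My$, so that
$u(\lambda)\ne0$ and
\[
\mu\begin{pmatrix}V_0y\\0\end{pmatrix}=\Xi Fd=\tilde\Phi u+\Xi W_\perp My .
\]
At $\lambda$ the right-hand side equals $\tilde\Phi(\lambda)u(\lambda)\neq0$,
so $V_0y(\lambda)\ne0$. Multiplication by $\tilde g$ gives
$\mu(T+E)V_0y=\tilde g\Xi W_\perp My$, which proves (ii).
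\end{proof}

\subsection{Convergence for a fixed problem}
For fixed $T$ and $\hat V$ we only need the Hautus condition \cite{Ha}
\begin{equation}\label{hautus}
\mathrm{rank}\begin{pmatrix}T(z)&\hat V\end{pmatrix}=m\quad\text{for }|z|\le1 .
\end{equation}
It says that no left eigenvector is orthogonal to all columns of $\hat V$. If
$\det T\not\equiv0$, it holds for almost every $\hat V$ as soon as $l$ is at
least the largest geometric multiplicity in $\oD_1$. It also follows from the
assumptions of \cite[Theorem 5.2]{Be}. A condition of this kind is unavoidable:
for $T=\diag(z-\lambda,1)$ and $\hat V=(0,1)^T$ the data do not depend on
$\lambda$.

\begin{corollary}\label{fixed}
Let $T$ be holomorphic near $\oD_R$, with $\|T\|\le1$ on $\oD_R$ and
$\det T\not\equiv0$. Assume \eqref{hautus}, and take $\nu=R^{-N}$ and
$\mu=N^3R^{-N}$. For all large $N$ the output has backward error
$\mathcal O(N^6R^{-N})$ on $D_{1+1/N}$. If $\lambda\in\oD_1$ is an eigenvalue
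of $T$ with algebraic multiplicity $k_\lambda$ and largest partial multiplicity
$n_\lambda$, then $M$ has exactly $k_\lambda$ eigenvalues, counted with
multiplicity, in a disc about $\lambda$ of radius
\[
\mathcal O\big((N^6R^{-N})^{1/n_\lambda}\big).
\]
It has no other eigenvalues in $D_{1+1/N}$.
\end{corollary}
\begin{proof}
Choose $r_0\in(1,R)$ so that $T$ has no eigenvalues with $1<|z|\le r_0$. Then
$g$ has rank $m$ on $\oD_{r_0}$. By Lemma \ref{frame} and compactness, (H2) and
(H3) hold for all large $N$ with $r=R$ and a fixed $\kappa$. Theorem \ref{det}
gives $\|E\|\le\varepsilon_N=\mathcal O(N^6R^{-N})$.

The pole of $T^{-1}$ at $\lambda$ has order $n_\lambda$. Hence
$\|T^{-1}E\|\le1/2$ outside open discs of radii
$\mathcal O(\varepsilon_N^{1/n_\lambda})$ about the eigenvalues. For large $N$
their closures are disjoint and lie in $D_{1+1/N}$. By the argument principle,
the number of zeros of $\det(T+\tau E)$ in each disc is independent of
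$\tau\in[0,1]$.
\end{proof}

\begin{example}
Let $T$ be entire with $\|T(z)\|\le a\exp(a|z|^\beta)$ and $\det T\not\equiv0$.
Assume \eqref{hautus} and exact solutions $X_j$. Take $R=r=N^{1/\beta}$,
$\nu=R^{-N}$ and $\mu=(\log N)^NR^{-N}$. The frame on $\oD_2$ constructed in
Lemma \ref{frame} is entire, and both it and $g$ have norm at most
$e^{\mathcal O(N)}$ on $D_R$. Dividing each of them by its bound leaves the
$X_j$ unchanged and gives (H1)--(H3) with $\kappa=e^{\mathcal O(N)}$. Thus
\eqref{window} holds for large $N$, and the backward error is at most
\[
N^{-(1/\beta-o(1))N}.
\]
For the characteristic matrices $zI-T_0-T_1e^{-\tau z}$ of delay equations
treated in \cite[Section 5.2]{Be} we may take $\beta=1$.
\end{example}

\section{The algorithm with random probing}\label{sec5}
Corollary \ref{fixed} does not say how large $N$ must be, since $\kappa$ was
obtained by compactness. We now bound $\kappa$ for a \emph{Gaussian} matrix
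$\hat V$, by which we mean a matrix of independent, centered, circularly
symmetric complex normal entries of variance $1/l$.

\subsection{A uniform error estimate}
\begin{definition}
Let $1\le s\le m$, $0<\eta\le1$ and $\gamma\ge1$. The class
$\mathcal T_R(s,\eta,\gamma)$ consists of all products $T=T_0T_1$ of
holomorphic functions $D_R\to\C^{m,m}$ such that, at each point of $D_R$,
\[
\|T\|\le1,\qquad\|T_0\|\le1,\qquad\|T_1\|\le\gamma,\qquad\|T_1^{-1}\|\le\gamma,
\]
and $T_0$ has at most $s$ singular values smaller than $\eta$.
\end{definition}

The basic case is $T_1=I$, $\gamma=1$. The factor $T_1$ allows for a
preconditioner, which the algorithm need not know.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let
$T\in\mathcal T_R(s,\eta,\gamma)$, $N\ge2$ and $0<\theta<1$. Let
$\hat V\in\C^{m,l}$ be Gaussian, where
\begin{equation}\label{lcond}
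l\ge C\Big(s+\log\frac N{\eta\theta}\Big),\qquad\text{and put}\qquad
\Lambda=(\gamma m)^C(2+\eta^2N)^{C/\eta^2}.
\end{equation}
Then the following holds with probability at least $1-\theta$. For all
$\nu\ge R^{-N}$, all solutions of accuracy $\nu$ and all $\mu$ with
$\Lambda\nu\le\mu\le1/\Lambda$, the output $(M,V_0)$ has backward error at most
$\Lambda\mu$ for $T$ on $D_{1+1/N}$.

In particular, the choice $\nu=R^{-N}$, $\mu=\Lambda\nu$ gives backward error
at most $\Lambda^2R^{-N}$ whenever this number is at most one. It is at most
$\varepsilon\in(0,1]$ if
\begin{equation}\label{nodes}
N\ge C_R\Big(\frac1{\eta^2}+\log\frac{\gamma m}\varepsilon\Big),
\end{equation}
where $C_R$ depends only on $R$.
\end{theorem}

\begin{remark}
The choice $\mu=\sqrt\nu$ requires no knowledge of $\Lambda$. It gives backward
error at most $\Lambda\sqrt\nu$ when $\Lambda^2\nu\le1$, and so leads to
\eqref{nodes} with a larger constant. We have not optimized $C$. The value
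obtained below is far too large to guide the choice of $N$ in practice.
\end{remark}

\begin{example}
Let $K$ be holomorphic in $D_R$ with $\|K\|\le b$ and with at most $s$ singular
values above $1/2$ at each point. This is the typical situation for discretized
integral equations of the second kind. Then $(I-K)/(1+b)$ belongs to
$\mathcal T_R(s,(2+2b)^{-1},1)$. The number of nodes depends only on $R$, $b$
and $\log(m/\varepsilon)$, although neither the resolvent nor the number of
eigenvalues is bounded in terms of $b$ and $s$.
\end{example}

\begin{example}
Let $T$ be holomorphic near $\oD_R$ with $k\ge1$ eigenvalues in $D_R$, counted
with multiplicity, and let $\|T\|\le1$ and $\|T^{-1}\|\le\gamma$ on $|z|=R$. If
$u^HT(\lambda)=0$ with $|u|=1$, we can divide $T$ from the left by the
Blaschke--Potapov factor
\[
I+\Big(\frac{R(z-\lambda)}{R^2-\bar\lambda z}-1\Big)uu^H .
\]
This removes one eigenvalue and preserves the singular values on $|z|=R$. After
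$k$ steps we have $T=T_0T_1$, where $\|T_1\|\le1$ and $\|T_1^{-1}\|\le\gamma$ by
the maximum principle. The product $T_0$ of the $k$ factors is a contraction
and fixes a subspace of codimension at most $k$. Hence
$T\in\mathcal T_R(\min(k,m),1,\gamma)$. So
$\mathcal O(\log(\gamma m/\varepsilon))$ nodes and $\mathcal O(k+\log N)$
probing vectors suffice, whatever the Jordan structure, the linear dependences
among the eigenvectors and the distance from the spectrum to $\Gamma$.
\end{example}

\subsection{Construction of a well conditioned frame}
We first find good coordinates for $\ker g$ on small discs and then pass to a
global frame. Normalizing a frame on the boundary and controlling it by a
subharmonic weight is a known device for bundles with bounded curvature; see
Berndtsson and Rosay \cite{BR}. A bound on the Euclidean curvature would
involve $\|\hat V\|$, which grows like $\sqrt{m/l}$, and would put $m$ into the
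exponent of $\Lambda$. We therefore use a version that only involves the
changes of coordinates.

\begin{lemma}\label{maxp}
Let $0<\rho<1$, $0<\delta\le1$, $b>0$, and let $v$ be a bounded real function
on $\oD_\rho$. Suppose that for each $w_0\in\oD_\rho$ there is a continuous
function $u$ on
\[
\Delta(w_0)=\{w\in\oD_\rho:|w-w_0|\le\delta(1-|w_0|)\},
\]
subharmonic in the interior, with $|u-v|\le b$ on $\Delta(w_0)$. Then
\[
v\le\sup_{|w|=\rho}v(w)+2b+\frac{27b}{\delta^2}\log\frac1{1-\rho^2}.
\]
\end{lemma}
\begin{proof}
Put $\alpha=27b/\delta^2$ and $\psi(w)=-\alpha\log(1-|w|^2)$. Let $a$ and
$a_\partial$ be the suprema of $v+\psi$ over $\oD_\rho$ and over its boundary.
Fix $w_0$ and let $\phi(w)=(w-w_0)/(1-\bar w_0w)$. The function
\[
\chi=\psi+\alpha\log(1-|\phi|^2)
=\alpha\log(1-|w_0|^2)-2\alpha\log|1-\bar w_0w|
\]
is harmonic, with $\chi\le\psi$ and $\chi(w_0)=\psi(w_0)$. On the circle
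$|w-w_0|=\delta(1-|w_0|)$ we have $|1-\bar w_0w|\le3(1-|w_0|)$, hence
$|\phi|\ge\delta/3$ and $\chi\le\psi-3b$. The maximum principle for $u+\chi$
gives
\[
v(w_0)+\psi(w_0)\le\sup_{\partial\Delta(w_0)}(v+\chi)+2b
\le\max(a-3b,a_\partial)+2b .
\]
Taking the supremum over $w_0$ we obtain $a\le a_\partial+2b$. The assertion
follows since $\psi\ge0$.
\end{proof}

We also need the following estimates for a Gaussian $G\in\C^{n,l}$. For $t>0$,
each of the inequalities
\begin{equation}\label{gauss}
\|G\|\le1+\sqrt{2n/l}+t,\qquad
\smin(G)\ge1-\sqrt{2n/l}-t\quad(\text{if }2n\le l)
\end{equation}
fails with probability at most $e^{-lt^2/2}$. For a real $2n\times l$ matrix
$G_{\mathbb R}$ of independent centered normal entries of variance $1/l$, this
is \cite[Theorem II.13]{DS}. It carries over to
$G=2^{-1/2}(I_n\;\;iI_n)G_{\mathbb R}$, because the factor in front of
$G_{\mathbb R}$ has orthonormal rows.

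\begin{lemma}\label{random}
There is an absolute constant $C_1$ such that the following holds. Let
$T\in\mathcal T_R(s,\eta,\gamma)$ and $0<\rho,\theta<1$, and let $\hat V$ be
Gaussian with
\[
l\ge C_1\Big(s+\log\frac2{\eta\theta(1-\rho)}\Big).\qquad\text{Put}\quad
\kappa=C_1\gamma^2\frac{\sqrt m}\eta(1-\rho)^{-C_1/\eta^2}.
\]
With probability at least $1-\theta$, we have $\smin(g)\ge1/\kappa$ on
$\oD_{\rho R}$, and $g$ has a frame on this disc with $\|\Phi\|\le1$ and
$\smin(\Phi)\ge1/\kappa$.
\end{lemma}
\begin{proof}
Let $g_0=(T_0\;\;-\hat V)$. Then $g=g_0\diag(T_1,I)$, and a frame $\Phi_0$ for
$g_0$ gives the frame $\gamma^{-1}\diag(T_1^{-1},I)\Phi_0$ for $g$. This costs
a factor $\gamma^2$ in $\kappa$. So we may assume $T=T_0$ and $\gamma=1$. We
use the variable $w=z/R$ and regard $T$ as a function on $D_1$.

\smallskip\noindent\emph{1. A local reduction to $s$ equations.}
For $a\in D_1$ let $\Sigma_a$ be the diagonal matrix of the $s$ smallest
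singular values of $T(a)$. Let $U_a,W_a\in\C^{m,s}$ contain the corresponding
left and right singular vectors. Then $\smin(T(a)+\eta U_aW_a^H)\ge\eta$. Put
$r_a=\eta(1-|a|)/4$. For $|w-a|\le r_a$ the Schwarz lemma gives
$\|T(w)-T(a)\|\le\eta/2$. On this disc, therefore,
\[
P_a(w)=\eta\big(T(w)+\eta U_aW_a^H\big)^{-1}
\]
is holomorphic with $\|P_a\|\le2$. Define
\[
h_a=\begin{pmatrix}I_s-W_a^HP_aU_a&\;-W_a^HP_a\hat V\end{pmatrix}
\in\C^{s,s+l}.
\]
Given $e\in\C^m$, the system $Tx-\hat Vp=e$, $y=\eta W_a^Hx$ is equivalent to
\begin{equation}\label{local}
\eta x=P_a(e+\hat Vp+U_ay),\qquad h_a\begin{pmatrix}y\\p\end{pmatrix}=W_a^HP_ae.
\end{equation}

\smallskip\noindent\emph{2. The random event.}
Let $\delta=10^{-4}\eta$. Choose a $\delta(1-\rho)$-net
$\mathcal A\subset\oD_\rho$ of $\oD_\rho$ with at most
$9\delta^{-2}(1-\rho)^{-2}$ points. We claim that with probability at least
$1-\theta$, for all $a,b\in\mathcal A$,
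\begin{equation}\label{event}
\|\hat V\|\le3\sqrt m,\qquad\smin(U_a^H\hat V)\ge\tfrac12,\qquad
\max_{|w-a|\le r_a/2}\|W_b^HP_a(w)\hat V\|\le16 .
\end{equation}
We may assume $l\ge32s$. The first two inequalities follow from \eqref{gauss}
with $t=1$ and $t=1/4$. For the third, expand
$W_b^HP_a(w)=\sum_nK_n((w-a)/r_a)^n$, where $\|K_n\|\le2$. Each $K_n\hat V$ is
the product of a matrix of norm at most $2$ and a Gaussian $s\times l$ matrix.
So $\|K_n\hat V\|\le2(n+3)$ except with probability $e^{-l(n+1)^2/2}$, and
$\sum_{n\ge0}2^{-n}\,2(n+3)=16$. The total probability of failure is at most
$c|\mathcal A|^2e^{-l/32}$, which is at most $\theta$ if $C_1$ is large. From
now on we assume \eqref{event}.

\smallskip\noindent\emph{3. Local coordinates.}
The sets $\Delta_a=\{w\in\oD_\rho:|w-a|\le4\delta(1-|a|)\}$, $a\in\mathcal A$,
cover $\oD_\rho$. In fact each set $\Delta(w_0)$ of Lemma \ref{maxp} lies in
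one of them, since a point $a$ with $|a-w_0|\le\delta(1-\rho)$ satisfies
$1-|a|\ge(1-|w_0|)/2$.

With the diagonal matrix $\Theta_a=\eta(\Sigma_a+\eta I)^{-1}$ we have
$W_a^HP_a(a)=\Theta_aU_a^H$. Hence
\[
h_a(a)h_a(a)^H\ge(I-\Theta_a)^2+\tfrac14\Theta_a^2\ge\tfrac15I .
\]
By \eqref{event}, $\|h_a(w)\|\le19$ for $|w-a|\le r_a/2$. For $w\in\Delta_a$
the Schwarz lemma now gives
\[
\|h_a(w)-h_a(a)\|\le76\,|w-a|/r_a\le\tfrac15,\qquad\text{and so}\qquad
\smin(h_a(w))\ge\tfrac15 .
\]
Thus \eqref{local} has a solution with $|(y,p)|\le10|e|$ and
$|x|\lesssim\sqrt m\,|e|/\eta$. This proves $\smin(g)\ge c\eta/\sqrt m$ on
$\oD_\rho$.

Let the columns of $\Pi_a\in\C^{s+l,l}$ be an orthonormal basis of
$\ker h_a(a)$, and define the constant matrix
\[
Y_a=\Pi_a^H\diag(\eta W_a^H,I_l)\in\C^{l,m+l},\qquad\|Y_a\|\le1 .
\]
Let $w\in\Delta_a$, $f=(x,p)\in\ker g(w)$ and $\xi=(y,p)$ with $y=\eta W_a^Hx$.
Then $h_a(w)\xi=0$, so $|h_a(a)\xi|\le|\xi|/5$. The component of $\xi$
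orthogonal to $\ker h_a(a)$ therefore has norm at most $|\xi|/\sqrt5$, and
$|\xi|\le2|Y_af|$. From \eqref{local} with $e=0$ and \eqref{event} we obtain,
for every $b\in\mathcal A$,
\begin{equation}\label{coord}
|f|\lesssim\frac{\sqrt m}\eta|Y_af|,\qquad
|Y_bf|\le|\eta W_b^Hx|+|p|\le17|p|+2|y|\le36|Y_af| .
\end{equation}
The constant in the second estimate does not depend on $m$.

\smallskip\noindent\emph{4. The global frame.}
By Lemma \ref{frame} and Theorem \ref{specfac}, $g$ has a frame $\Phi$ on
$\oD_\rho$ with orthonormal columns for $|w|=\rho$. Then $\|\Phi\|\le1$ on
$\oD_\rho$. By \eqref{coord}, $Y_a\Phi$ is invertible on $\Delta_a$. The
functions $v_a=\log\|(Y_a\Phi)^{-1}\|$ are continuous on $\Delta_a$ and
subharmonic in its interior. Again by \eqref{coord},
\[
|v_a-v_b|\le\log36\ \text{ on }\Delta_a\cap\Delta_b,\qquad
v_a(w)\le\log(c\sqrt m/\eta)\ \text{ for }w\in\Delta_a,\ |w|=\rho .
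\]
Lemma \ref{maxp} applies to $v(w)=\max\{v_a(w):w\in\Delta_a\}$ with the
constant $\log36$. It yields
$e^{v}\lesssim\sqrt m\,\eta^{-1}(1-\rho)^{-c/\eta^2}$. Since
$\smin(\Phi)\ge\smin(Y_a\Phi)\ge e^{-v}$ on $\Delta_a$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\rho=\eta^2N/(1+\eta^2N)$ and $r=\rho R$. Then
$(1-\rho)^{-1}=1+\eta^2N\le2N$, so \eqref{lcond} implies the condition on $l$
in Lemma \ref{random} if $C$ is large. Assume that the conclusion of that lemma
holds. Write $\Lambda=\Lambda_0^C$ with
$\Lambda_0=\gamma m(2+\eta^2N)^{1/\eta^2}\ge2$. We have
\[
\eta^{-2}\le2^{1/\eta^2}\le\Lambda_0,\qquad N\le\Lambda_0^2,\qquad
\rho^{-N}\le e^{1/\eta^2}\le\Lambda_0^2,\qquad\kappa\le\Lambda_0^{c},
\]
where $c$ does not depend on $C$.

Let $\nu\ge R^{-N}$ and $\Lambda\nu\le\mu\le1/\Lambda$. Then
$r^{-N}\le\Lambda_0^2\nu\le\Lambda_0^2\Lambda^{-2}\le e^{-3}$, and hence
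$r\ge1+3/N$. Thus (H1)--(H3) hold. Moreover,
\[
C_0N^2\kappa^2(\nu+r^{-N})\le\Lambda\nu,\qquad
C_0N^3\kappa^3\le C_0N^5\kappa^7\le\Lambda
\]
for large $C$. Theorem \ref{det} gives the first assertion.

Finally, there is a constant $C_R'$ with
$2C\log(2+x)\le\frac12x\log R+C_R'$ for all $x\ge0$. With $x=\eta^2N$ we get
\[
\log(\Lambda^2R^{-N})\le2C\log(\gamma m)+C_R'\eta^{-2}-\tfrac12N\log R,
\]
which proves the statement about \eqref{nodes}.
\end{proof}

\subsection{Lower bounds}
The next theorem applies to all methods that use the same kind of data. Part
(b) rests on unitary invariance, a standard tool for lower bounds on
matrix--vector queries; compare \cite{SAR}. Backward errors refer to any open
disc containing $\oD_1$.

\begin{theorem}\label{lower}
(a) Let $R^{N-1}\ge5$. For every $m$ there are $T_+,T_-\in\mathcal T_R(1,1,1)$
which agree at all nodes $z_j$, such that no pair $(M,V_0)$ has backward error
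$\varepsilon<R^{-N}/6$ for both.

(b) For all $s\ge1$ and $0<\eta\le1$ there are a dimension
$m\lesssim s/\eta^2$ and a random $T\in\mathcal T_R(s,\eta,1)$ with the
following property. Suppose that an algorithm, possibly randomized and
adaptive, accesses $T$ only through $q$ exact solutions $T(z)^{-1}v$, and that
with probability at least $1/2$ it returns a pair with backward error at most
$1/(100R)$. Then
\[
q\ge\frac{s}{1152\,R^2\eta^2}.
\]
\end{theorem}
\begin{proof}
(a) Let $\tau=R^{1-N}\le1/5$ and
\[
t_\pm(z)=\frac{z\pm\tau(z^N-1)}{3R},\qquad T_\pm=\diag(t_\pm,I_{m-1}).
\]
These functions belong to the class and agree at the nodes. Suppose that one
pair has backward error $\varepsilon<\tau/(6R)$ for both, with perturbations
$E_\pm$. On $|z|=1/2$ we have $|t_+|\ge(1/2-2\tau)/(3R)>\varepsilon$. By
Rouch\'e's theorem $t_+$ has a zero in $D_{1/2}$, and by the argument principle
$T_++E_+$ has an eigenvalue $\lambda\in D_{1/2}$. It is an eigenvalue of $M$
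and hence of $T_-+E_-$. So $|t_\pm(\lambda)|\le\varepsilon$, which contradicts
$|t_+(\lambda)-t_-(\lambda)|\ge\tau/(3R)$.

(b) List the points of $4R\eta(\mathbb Z+i\mathbb Z)$ in $\oD_{1/2}$, each $s$
times, as $\lambda_1,\ldots,\lambda_k$. This disc contains the square
$[-1/3,1/3]^2$, so $s/(12R\eta)^2\le k\lesssim s/\eta^2$. Let $m=9k$ and
\[
T(z)=U\diag\Big(\frac{z-\lambda_1}{2R},\ldots,\frac{z-\lambda_k}{2R},
1,\ldots,1\Big)U^H,
\]
where $U$ is a Haar distributed unitary matrix. At most one lattice point is
closer than $2R\eta$ to a given $z$, so $T\in\mathcal T_R(s,\eta,1)$. Let $\Pi$
be the orthogonal projector onto the span of the first $k$ columns of $U$. We
write $P_{\mathcal S}$ for the orthogonal projector onto a subspace
$\mathcal S$.

Let $\mathcal S$ be the image under $V_0$ of the span of the Jordan chains of
$M$ in $D_1$. If $M$ is singular or this image has dimension greater than $k$,
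put $\mathcal S=\{0\}$. Suppose that the algorithm succeeds. On $\Gamma$ we
have $\|T^{-1}\|\le4R$ and $\|T^{-1}E\|\le1/25$. Hence $T+E$ has exactly $k$
eigenvalues in $D_1$, and $\|(T+E)^{-1}-T^{-1}\|\le R/6$ on $\Gamma$. Therefore
\[
\Big\|\frac1{4\pi iR}\int_\Gamma(T+E)^{-1}dz-\Pi\Big\|\le\frac1{12}.
\]
By Keldysh' theorem \cite[Theorem 1.6.5]{MM}, the range of each residue of
$(T+E)^{-1}$ lies in the span of the corresponding canonical system, and thus
in $\mathcal S$. So each unit vector of $\ran\Pi$ is within $1/12$ of
$\mathcal S$. As the algorithm succeeds with probability at least $1/2$,
\begin{equation}\label{success}
\mathbb E\tr(\Pi P_{\mathcal S})\ge\frac12\cdot\frac{143}{144}\,k .
\end{equation}

Now suppose that $q\le k/8$. Condition on the random choices of the algorithm
and on all queries and answers; this determines $\mathcal S$. Let $\mathcal K$
be the span of the right-hand sides and solutions, so that
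$\dim\mathcal K\le2q$. The conditional law of $U$ is invariant under left
multiplication by the unitary matrices that fix $\mathcal K$ pointwise. This
follows by induction on the queries. Indeed, the answer $T(z)^{-1}v$ is
equivariant under the unitary matrices fixing $v$ and all earlier vectors, and
conditioning on it preserves invariance under those which also fix the answer.

The conditional mean of the compression of $\Pi$ to $\mathcal K^\perp$ is
therefore a multiple of the identity, with factor at most $k/(m-2q)\le1/8$. The
space $\mathcal S'=(\mathcal S+\mathcal K)\cap\mathcal K^\perp$ has dimension
at most $k$, and $P_{\mathcal S}\le P_{\mathcal K}+P_{\mathcal S'}$. Hence
$\mathbb E\tr(\Pi P_{\mathcal S})\le2q+k/8\le3k/8$, contrary to
\eqref{success}. Thus $q>k/8$.
\end{proof}

\begin{remark}
By (a), the base $R$ in Theorem \ref{main} is optimal, even for methods that
are given the full matrices $T(z_j)$. By (b) with $q=Nl$, a method with
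$l=\mathcal O(s)$ probing vectors needs a number of nodes of order at least
$\eta^{-2}$ when $R$ is fixed. Condition \eqref{lcond} permits such an $l$ when
$s\ge\log(N/(\eta\theta))$. In this regime \eqref{nodes} is optimal up to a
constant factor for $\varepsilon\le1/(\gamma m)$. We do not claim that the term
$\log(\gamma m)$, the logarithm in \eqref{lcond} or the powers of $N$ in our
estimates are necessary.
\end{remark}

\end{document}
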